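# DOUBLY EXPONENTIAL KL CONTRACTION FROM AN L²-ACCURATE TRANSPORT OPERATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent-space preconditioning of the chi-squared Wasserstein flow gives a sampler driven by a learned transport operator. Its known KL guarantee concerns the continuous population flow and assumes two bounds that training does not provide. We replace both by a single $L^2$ operator-norm error $\delta$, which the training objective controls. The learned factors need no regularity, provided they are smoothed at a scale that shrinks during the run. Euler steps then converge doubly exponentially and reach their error floor in $O(\log\log(1/\delta))$ iterations. On $\mathbb R^d$, for smooth targets that are strongly log-concave outside a ball, the population floor is a power of $\delta$. On the torus, for $H^s$ targets, we also treat $M$ interacting particles and $N$ target samples, and obtain the floor $\delta^{2s}+\min(M,N)^{-2s/(2s+d)}$. The exponents in $\delta$ and $N$ are optimal, and the guarantee fails without smoothing.

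## 1 Introduction

Laplacian-adjusted Wasserstein gradient descent (LAWGD; Chewi et al., 2020) moves a density $\rho$ toward a target $\pi$ with velocity $-\mathcal Tu$. Here $u=\rho/\pi-1$, $\mathcal T=\nabla\mathcal L^{-1}$, and $\mathcal L=\mathcal D^*\nabla$ is the Langevin operator. Anonymous (2026), which we call the source paper, identifies this velocity as a Newton direction with the Hessian frozen at $\pi$. It then learns a rank-$r$ approximation $\widehat{\mathcal T}$ from samples.

The convergence guarantee of the source paper is its Theorem 3, which has the same form as a bound of Xu et al. (2025). Let $\Pi_r$ project onto the first $r$ nonconstant eigenfunctions of $\mathcal L$. The theorem assumes a dissipation bound $\|\mathrm{sym}(\mathcal D^*\widehat{\mathcal T})-\Pi_r\|_{\rm op}\le\epsilon<1$ and a tail bound $\|(I-\Pi_r)u_t\|_{L^2(\pi)}\le\beta_r$ along the flow. It concludes that
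$$D_{\rm KL}(\rho_t\|\pi)\le e^{-(1-\epsilon)t}D_{\rm KL}(\rho_0\|\pi)+\frac{\beta_r^2}{1-\epsilon}\big(1-e^{-(1-\epsilon)t}\big).\tag{1}$$
The first assumption involves derivatives of the learned fields, and the source paper points out that its training objective does not imply it. The second concerns the unknown solution. This leaves two questions. Can a small training loss certify the sampler? And what rate and floor are attainable with discrete steps, finitely many particles and finite data?

We answer both for regular targets. The excess training loss controls $\delta=\|\widehat{\mathcal T}-\mathcal T\|_{\rm op}$. A small $\delta$ does not certify the unmodified sampler, but it does certify the sampler with progressively smoothed factors. Our main results, Theorems 4 and 5, improve on (1) as follows.

| | Bound (1) | Theorem 4 ($\mathbb R^d$) | Theorem 5 (torus) |
|---|---|---|---|
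| Operator assumption | dissipation bound | $L^2$ error $\delta$ | $L^2$ error $\delta$ |
| Trajectory assumption | tail bound | none | none |
| Dynamics | population flow | population Euler steps | Euler steps, $M$ particles, $N$ samples |
| Decay | $e^{-(1-\epsilon)t}$ | $e^{-c2^n}$ | $e^{-c\theta^n}$, $\theta>1$ |
| Floor | assumed | $\delta^\gamma$ | $\delta^{2s}+\min(M,N)^{-2s/(2s+d)}$ |

The price is the smoothing, explicit regularity assumptions on $\pi$ and $\rho_0$, and constants that depend on these and on the dimension.

The proofs rest on one identity. Up to a quadratic remainder, an exact Euler step of size $\eta$ multiplies $\pi/\rho-1$ by $1-\eta$ along trajectories. The remainder loses no derivatives, so unit steps converge quadratically. Smoothing at frequency $\kappa$ turns the operator error into a relative error $\kappa\delta$ in the density update. A Nash–Moser argument then lets $\kappa$ grow to order $1/\delta$.

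## 2 Preliminaries

We recall the transport operator and its training objective, and then specify the targets and the time stepping.

### 2.1 The transport operator and its training objective

The state space is $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\pi\propto e^{-V}$. Put $\mathcal D^*v=-\nabla\cdot v+\nabla V\cdot v$. The operator $\mathcal T=\nabla\mathcal L^{-1}$ maps the mean-zero space $L^2_0(\pi)$ to $L^2(\pi;\mathbb R^d)$ and satisfies $\mathcal D^*\mathcal T=I$. Operator norms of transport operators refer to these two spaces.

A learned operator has the form
$$\widehat{\mathcal T}u=\sum_{k=1}^r b_k\langle g_k,u\rangle_\pi,\qquad b_k\in L^2(\pi;\mathbb R^d),\quad g_k\in L^2_0(\pi).$$
We do not require the factors to be continuous, or $b_k$ to be a gradient. The source paper trains them with the objective
$$\mathcal J_r(\widehat{\mathcal T})=\|\widehat{\mathcal T}\|_{\rm HS}^2-2\,\mathrm{Tr}(\widehat{\mathcal T}^*\mathcal T).$$
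It shows that the minimum is $-\sum_{k\le r}\lambda_k^{-1}$, where $0<\lambda_1\le\lambda_2\le\cdots$ are the nonzero eigenvalues of $\mathcal L$. We call $\mathcal E=\mathcal J_r(\widehat{\mathcal T})+\sum_{k\le r}\lambda_k^{-1}$ the *excess loss*.

### 2.2 Targets and Euler steps

We work in a Euclidean or a periodic setting.

**(E)** The space is $\mathbb R^d$. The potential $V$ is smooth, its derivatives of each order at least two are bounded, and $\nabla^2V$ is uniformly positive definite outside a ball. The function $\log(\rho_0/\pi)$ is bounded and Lipschitz.

**(P)** The space is $\mathbb T^d$. For an integer $s>d/2+2$ and some $B\ge2$, we have $\|\pi\|_{H^s}\le B$, $\|\rho_0\|_{H^{2s+3}}\le B$ and $\pi,\rho_0\ge1/B$.

Both settings allow multimodal targets, and neither requires $\rho_0-\pi$ to be small. In (P) one may always start from the uniform density. In both, $\mathcal L^{-1}$ is compact. Constants depend only on $(V,\rho_0)$ in (E), and only on $(d,s,B)$ in (P). In particular, they never depend on the rank or on the factors.

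Given velocities $v_n$, set
$$\Phi_n=\mathrm{id}+\eta_nv_n,\qquad \rho_{n+1}=(\Phi_n)_\#\rho_n,\qquad u_n=\rho_n/\pi-1.$$
We always take $\eta_n=\eta_0$ for $n<n_0$ and $\eta_n=1$ afterwards, with the constants $\eta_0,n_0$ of Lemma 10. Each KL upper bound below is proved for $\chi^2(\rho_n\|\pi)$, which dominates $D_{\rm KL}(\rho_n\|\pi)$.

## 3 Contraction under Operator-Norm Error

We first treat the exact operator (Section 3.1). We then describe what training controls (Section 3.2), and prove convergence for smoothed learned operators on $\mathbb R^d$ (Section 3.3).

### 3.1 Newton convergence with frozen Hessian

The frozen-Hessian iteration has the convergence order of Newton's method, and a fixed number of damped steps makes it global.

**Theorem 1 (Global Newton convergence).** *Assume (E) or (P), and let $v_n=-\mathcal Tu_n$. Then every $\Phi_n$ is a diffeomorphism, and $D_{\rm KL}(\rho_n\|\pi)\le Ce^{-c2^n}$ for all $n\ge0$.*

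### 3.2 What the training objective controls

The next statement is an operator version of a matrix inequality of Gu (2015, Theorem 3.4). We include the proof because $\mathcal T$ need not be Hilbert–Schmidt.

**Proposition 2 (Excess loss controls the operator norm).** *Every rank-$r$ learned operator satisfies $\|\widehat{\mathcal T}-\mathcal T\|_{\rm op}^2\le\lambda_{r+1}^{-1}+\mathcal E$.*

This control does not suffice for the unmodified velocity $-\widehat{\mathcal T}u$.

**Proposition 3 (Failure without smoothing).** *Let $\pi$ be uniform on $\mathbb T^d$. There are $\rho_0$ satisfying (P) and $c>0$ such that, for every $r\ge2d$, each of the following occurs with arbitrarily small excess loss.*

1. *The factors are smooth, and the continuous flow has $D_{\rm KL}(\rho_t\|\pi)\ge c$ for all $t$.*
2. *For a prescribed first step size, the factors are bounded, and the population Euler scheme has $D_{\rm KL}(\rho_n\|\pi)=\infty$ for all $n\ge1$.*

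### 3.3 Dynamics with a smoothed low-rank operator

On $\mathbb R^d$, let $Q_\kappa$ be convolution with $\kappa^d\varphi(\kappa\,\cdot)$, where $\varphi$ is a fixed smooth probability density supported in the unit ball. Let $\chi_n$ be a smooth radial cutoff equal to $1$ on the ball $\mathbb B(R_n)$ and to $0$ outside $\mathbb B(R_n+1)$. We take $0\le\chi_n\le1$ and $|\nabla\chi_n|\le2$, with uniformly bounded second derivatives. Define
$$v_n=-\chi_nQ_{\kappa_n}\widehat{\mathcal T}u_n=-\sum_{k=1}^r\chi_n\,(Q_{\kappa_n}b_k)\,\big(\mathbb E_{\rho_n}g_k-\mathbb E_\pi g_k\big).\tag{2}$$
This is the source paper's update with smoothed vector factors. It evaluates neither the target density nor its score.

**Theorem 4 (KL contraction on $\mathbb R^d$).** *Assume (E). There are $c,C,\gamma>0$ such that, for each $0<\delta\le c$, there is a schedule $(\kappa_n,R_n)$ of length $n_*\le C\log\log(1/\delta)$ with the following property. For every learned operator with $\|\widehat{\mathcal T}-\mathcal T\|_{\rm op}\le\delta$, the iteration (2) satisfies*
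$$D_{\rm KL}(\rho_n\|\pi)\le Ce^{-c2^n}\quad(n\le n_*),\qquad D_{\rm KL}(\rho_{n_*}\|\pi)\le C\delta^\gamma.$$

By Proposition 2, one may take $\delta^2=\lambda_{r+1}^{-1}+\mathcal E$. Large rank and small excess loss therefore imply small KL error.

## 4 Sampling with Finite Data

On the torus we determine the sharp floor and include both sources of sampling error (Section 4.1). We then add the error from learning the operator (Section 4.2).

### 4.1 Particle algorithm

Let $P_\kappa$ be the Fourier projection onto the periodic characters $e^{i\xi\cdot x}$ with $|\xi|\le\kappa$. Let $\pi_N$ be the empirical measure of $N$ independent samples from $\pi$. Draw $X_0^{(1)},\dots,X_0^{(M)}$ independently from $\rho_0$, and let $\mu_n$ be the empirical measure of the particles at step $n$. The update is
$$X_{n+1}^{(i)}=\Phi_n(X_n^{(i)}),\qquad v_n=-\sum_{k=1}^r(P_{\kappa_n}b_k)\int P_{\kappa_n}g_k\,d(\mu_n-\pi_N).\tag{3}$$
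The same particles and samples are used at every step. Given these, $\rho_n$ is the law of a fresh draw from $\rho_0$ sent through the stored maps $\Phi_0,\dots,\Phi_{n-1}$. We allow $M=\infty$ or $N=\infty$, meaning exact expectations.

**Theorem 5 (Sharp KL contraction for the particle algorithm).** *Assume (P). There are $c,C>0$ and $\theta>1$ with the following property. Let $\delta>0$ and $p\in(0,1)$, and suppose that*
$$\Delta:=\delta+\Big(\frac{\log(4/p)}{\min(M,N)}\Big)^{1/(2s+d)}\le c.$$
*Then there is a deterministic schedule $(\kappa_n)$ of length $n_*\le C\log\log(1/\Delta)$, depending only on $(d,s,B,\Delta)$, such that with probability at least $1-p$,*
$$D_{\rm KL}(\rho_n\|\pi)\le Ce^{-c\theta^n}\quad(n\le n_*),\qquad D_{\rm KL}(\rho_{n_*}\|\pi)\le C\Delta^{2s},$$
*and $W_1(\mu_{n_*},\pi)\le CW_1(\mu_0,\rho_0)+C\Delta^s$. These bounds hold simultaneously for all learned operators with $\|\widehat{\mathcal T}-\mathcal T\|_{\rm op}\le\delta$.*

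The schedule stays at a constant $\kappa_0$ for a constant number of steps. It then follows
$$\kappa\leftarrow\kappa\,\min(\kappa,K/\kappa)^{1/(2s+1)},\qquad K\asymp1/\Delta,$$
until $\kappa>K/\kappa_0$. Since the event is uniform over operators, $\widehat{\mathcal T}$ may be trained on the samples that define $\pi_N$. In terms of the training loss, the operator contributes $C(\lambda_{r+1}^{-1}+\mathcal E)^s$ to the floor.

**Proposition 6 (The exponent $2s$ is optimal).** *For every small $\delta$ there are factors $(b_k,g_k)$ and two targets $\pi_\pm$ satisfying (P) such that:*

1. *$\|\widehat{\mathcal T}-\mathcal T\|_{\rm op}\le\delta$ for both targets;*
2. *$\mathbb E_{\pi_\pm}P_\kappa g_k=0$ for all $k$ and $\kappa$;*
3. *every probability measure $\rho$ satisfies $\max_\pm D_{\rm KL}(\rho\|\pi_\pm)\ge c\delta^{2s}$.*

A sampler that sees the target only through these factors and their exact smoothed means cannot distinguish $\pi_+$ from $\pi_-$. Its worst-case floor is therefore at least $c\delta^{2s}$, however long it runs.

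### 4.2 Kernel-based implementation

Algorithm 1 of the source paper builds $\widehat{\mathcal T}$ from an empirical Dirichlet matrix. With trigonometric features, it is accurate enough to make the whole procedure statistically optimal.

**Corollary 7 (Minimax rate in $\log\log N$ steps).** *Assume (P), fix $p\in(0,1/2)$, and let $M\ge N$ with $N$ sufficiently large. Run that algorithm at full rank, using as features the sines and cosines with frequencies $0<|\xi|\le N^{1/(2s+d)}$. After $O(\log\log N)$ steps of (3), with probability at least $1-2p$,*
$$D_{\rm KL}(\rho_{n_*}\|\pi)\le C_pN^{-2s/(2s+d)}.$$

This is the classical minimax rate for estimating an $H^s$ density that is bounded below (see Yang & Barron, 1999).

## 5 Related Work and Discussion

The closest work concerns inverse-generator flows, Newton methods for transport, and deterministic samplers with learned fields.

**Inverse-generator and Coulomb flows.** Chewi et al. (2020) prove exponential convergence of exact LAWGD, and Xu et al. (2025) obtain (1) under tail and residual assumptions. Teolis & de Hoop (2026) give all-time particle bounds for a smoothed inverse generator. Their rates are logarithmic in the particle number and use exact eigenfunctions; they note that approximate ones require residual control in a strong norm. For the flat Coulomb kernel, Chizat et al. (2026) prove exponential convergence, and Lee & Ghosal (2026) prove uniform-in-time particle approximation. Both use an exact kernel in continuous time. Theorems 4 and 5 instead allow an arbitrary $L^2$-accurate operator and give doubly exponential decay.

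Lemma 9 is a discrete, weighted form of the logistic equation along characteristics known for Newtonian aggregation (Bertozzi et al., 2012). The logarithmic estimate in Lemma 10 follows the idea of Beale, Kato & Majda (1984), which also appears in the Coulomb works above.

**Newton methods for transport.** Loeper & Rapetti (2005) apply a damped Newton method to the Monge–Ampère equation. Chandramoorthy et al. (2024) compose maps obtained from elliptic solves with the target score, and give conditions for convergence in Hölder norms. Theirs is the closest precedent for Theorem 1. Li et al. (2026) prove local quadratic convergence for a different generative iteration. Combining Newton steps with growing smoothing scales is the method of Nash (1956) and Moser (1961); see also Hörmander (1976). Here the loss of derivatives comes from the learned operator.

**Learned deterministic samplers.** For diffusion ODEs, small $L^2$ score error is known not to imply convergence in total variation (Li, Di & Gu, 2024). Proposition 3 is the analogue for transport operators. Minimax density estimation by transport maps is known for likelihood-based estimators (Wang & Marzouk, 2022). The new point in Corollary 7 is that an explicit particle iteration attains the rate in $O(\log\log N)$ steps.

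## 6 Concluding Remarks

With progressive smoothing, operator-norm accuracy replaces both hypotheses of (1). Time discretization then improves the order of convergence, and on the torus the floor is optimal in the operator error and in the sample size.

The results have limits. Unlike the rate in (1), our constants and schedules depend on the dimension and on regularity bounds for the target. The iteration stops at a prescribed time, and the smoothed factors are assumed to be computed exactly. Theorem 4 is a population result, requires a bounded initial log-density ratio, and does not optimize $\gamma$. We do not claim optimality in $M$, and we do not prove that neural training reaches a small excess loss.

# Appendix

## A Proofs of Main Results

Matrices carry the operator norm, and $\|v\|_{C^1}=\|v\|_\infty+\|\nabla v\|_\infty$. The Hölder exponent is $\alpha=1/4$ in (P), and $\alpha\in\{1/4,3/4\}$ in (E). In each case $\nabla^2V$ and $\log(\rho_0/\pi)$ are bounded in $C^\alpha$. Put
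$$w=\pi/\rho-1,\qquad \mathcal N_\alpha(v)=\|v\|_\infty+\|\nabla v\|_{C^\alpha}+\|\mathcal D^*v\|_{C^\alpha},\qquad\mathcal N=\mathcal N_{1/4}.$$

### A.1 Proof of Theorem 1

We prove a version that tolerates velocity errors, since Theorems 4 and 5 need it.

**Lemma 8 (Schauder bounds).** *For $u\in C^\alpha$ with $\mathbb E_\pi u=0$, and every $\ell\ge1$,*
$$\mathcal N_\alpha(\mathcal Tu)\le C\|u\|_{C^\alpha},\qquad\|\mathcal Tu\|_{C^1}\le C\big(\ell\|u\|_\infty+e^{-\ell}\|u\|_{C^\alpha}\big).$$

*Proof.* Let $S_t=e^{-t\mathcal L}$ in (E), and let $S_t$ be the flat heat semigroup in (P). We use two known estimates:
$$\|\nabla^kS_tu\|_\infty\le Ct^{-(k-a)/2}\|u\|_{C^a}\qquad(0<t\le1,\ k=1,2,3,\ a\in\{0,\alpha\}),$$
$$\mathrm{Lip}(S_tu)\le Ce^{-ct}\,\mathrm{Lip}(u)\qquad(t\ge0).$$
For the flat semigroup both are elementary. On $\mathbb R^d$, the first holds for smooth drifts with bounded derivatives (Lunardi, 1998; Lorenzi & Bertoldi, 2007, Chapter 6). The second is the dual form of exponential $W_1$ contraction, which holds when $\nabla^2V$ is bounded and is uniformly positive outside a ball (Eberle, 2016).

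For $t\ge1$ these estimates give
$$\|\nabla S_tu\|_\infty\le Ce^{-ct}\|u\|_\infty,\qquad\|\nabla^3S_tu\|_\infty\le C\|u\|_\infty.\tag{4}$$
By interpolation, $\int_1^\infty\nabla S_tu\,dt$ has $C^{1,\alpha}$ norm at most $C\|u\|_\infty$. The remaining part $F=\int_0^1\nabla S_tu\,dt$ satisfies $\|F\|_\infty\le C\|u\|_\infty$. For $0<h\le1$ and $|x-y|=h$,
$$\|\nabla F\|_\infty\le C\|u\|_{C^\alpha}\int_0^{h^2}t^{\alpha/2-1}dt+C\|u\|_\infty\int_{h^2}^1\frac{dt}t,$$
$$|\nabla F(x)-\nabla F(y)|\le C\|u\|_{C^\alpha}\Big(\int_0^{h^2}t^{\alpha/2-1}dt+h\int_{h^2}^1t^{(\alpha-3)/2}dt\Big)\le Ch^\alpha\|u\|_{C^\alpha}.$$
Take $h=e^{-\ell/\alpha}$ in the first bound. Since $\mathcal D^*\mathcal Tu=u$, this proves the lemma in (E).

In (P), the function $\psi=\mathcal L^{-1}u$ solves $-\nabla\cdot\nabla\psi=u-\nabla V\cdot\nabla\psi$. The energy and $W^{2,q}$ estimates give $\|\nabla\psi\|_{C^\alpha}\le C\|u\|_\infty$. Apply the flat bounds to the right-hand side. ∎

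**Lemma 9 (One Euler step).** *Let $\log(\rho/\pi)\in C^\alpha$, $v=-\mathcal Tu+z$, $0<\eta\le1$ and $\eta\mathcal N(v)\le1/2$. Then $\Phi=\mathrm{id}+\eta v$ is a diffeomorphism with $\mathrm{Lip}(\Phi^{-1})\le e^{2\eta\|\nabla v\|_\infty}$. The density $\rho_+=\Phi_\#\rho$ satisfies*
$$w_+\circ\Phi=(1-\eta)w+(1+w)(\mathcal R-\eta\mathcal D^*z),\tag{5}$$
*where $|\mathcal R|\le C\eta^2(|v|+|\nabla v|+|\mathcal D^*v|)^2$ pointwise and $\|\mathcal R\|_{C^\alpha}\le C\eta^2\mathcal N(v)\mathcal N_\alpha(v)$.*

*Proof.* The claims about $\Phi$ follow from $\eta\|\nabla v\|_\infty\le1/2$. Let $J=(\pi\circ\Phi)\det\nabla\Phi/\pi$. Taylor's formula gives $\log J=-\eta\mathcal D^*v+\mathcal R_1$, where
$$\mathcal R_1=\log\det(I+\eta\nabla v)-\eta\nabla\cdot v-\eta^2\int_0^1(1-t)\,v^\top\nabla^2V(x+t\eta v)\,v\,dt.$$
Set $\mathcal R=J-1+\eta\mathcal D^*v=\mathcal R_1+(J-1-\log J)$. This is a finite sum of products of two components of $(\eta v,\eta\nabla v,\eta\mathcal D^*v)$. The coefficients are bounded and have $C^\alpha$ norm at most $C(1+\eta\mathcal N_\alpha(v))$. The Hölder product rule gives the bounds on $\mathcal R$.

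By change of variables, $1+w_+\circ\Phi=(1+w)J$. Substituting $J=1+\eta u-\eta\mathcal D^*z+\mathcal R$ and $(1+w)u=-w$ gives (5). ∎

**Lemma 10 (Inexact Newton iteration).** *There are constants $\eta_0\in(0,1]$, $n_0\ge3$, $\omega\in(0,1/8]$ and $C_1$ with the following property. Suppose $v_i=-\mathcal Tu_i+z_i$ with $\mathcal N(z_i)\le\omega$ for all $i<n$. Then*
$$\|\log(\rho_i/\pi)\|_{C^{1/4}}\le C,\qquad\eta_i\mathcal N(\mathcal Tu_i)\le1/8\qquad(i\le n).$$
*If $n\ge n_0$, the numbers $y_i=C_1\|w_i\|_{C^{1/4}}$ satisfy*
$$y_{n_0}\le1/2,\qquad y_{i+1}\le\max\{y_i^2,\ C_1^2\mathcal N(z_i)\}\quad(n_0\le i<n).\tag{6}$$

*Proof.* Write $\|\cdot\|$ for the $C^{1/4}$ norm.

*Unit steps.* Suppose $\|w\|\le1/2$ and $\mathcal N(\mathcal Tu),\mathcal N(z)\le1/8$. Lemmas 8 and 9 give $\|w_+\|\le C_2(\|w\|^2+\mathcal N(z))$. Choose $C_1\ge\max(1,2C_2)$ so large that $C_1\|w\|\le1/2$ implies $\mathcal N(\mathcal Tu)\le1/8$. The recursion in (6) follows, and it preserves $y_i\le1/2$ when $C_1^2\omega\le1/2$.

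*Damped steps.* Fix $b\in(0,3/4]$ and $A\ge e$ with $1+w_0\ge b$ and $\|w_0\|\le A$. For a step size $\eta$ to be chosen, put $q_i=(1-\eta/2)^i$ and $Y_i=\max(e,\|w_i\|/q_i)$. Assume $\mathcal N(z_i)\le\eta q_i$. We prove by induction that
$$1+w_i\ge b,\qquad\|w_i\|_\infty\le Aq_i,\qquad\log Y_i\le(\log A)\prod_{k<i}(1+C_0\eta q_k),\tag{7}$$
where $C_0$ is specified next.

The function $w\mapsto u=-w/(1+w)$ is $b^{-2}$-Lipschitz on $\{1+w\ge b\}$. The first two bounds in (7), and Lemma 8 with $\ell=\log Y_i$, therefore give
$$2\|\nabla v_i\|_\infty\le C_0q_i\log Y_i,$$
with $C_0$ independent of $\eta$ and $i$. Since $\sum_k\eta q_k=2$, the third bound gives $Y_i\le Y:=\exp(e^{2C_0}\log A)$. Hence $\mathcal N(\mathcal Tu_i)+\mathcal N(v_i)\le CYq_i$, and the last term of (5) has norm at most $CY^3\eta^2q_i$.

Fix $\eta=\eta_0$ so that $CY\eta\le1/8$ and $CY^3\eta\le1/4$. Then (5) yields
$$1+w_{i+1}\ge(1-\eta)b+\tfrac34\eta\ge b,\qquad\|w_{i+1}\|_\infty\le\big((1-\eta)A+\tfrac\eta4\big)q_i\le Aq_{i+1}.$$
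It also yields $\|w_{i+1}\|\le e^{2\eta\|\nabla v_i\|_\infty}Y_iq_{i+1}$, so $\log Y_{i+1}\le(1+C_0\eta q_i)\log Y_i$. This closes the induction.

Finally, choose $n_0\ge3$ with $C_1Yq_{n_0}\le1/2$, and set $\omega=\min\{\eta_0q_{n_0},\,1/(2C_1^2),\,1/8\}$. ∎

For Theorem 1, take $z_i=0$. Then $y_{n_0+i}\le2^{-2^i}$, and $\chi^2(\rho_n\|\pi)\le\|u_n\|_\infty^2\le C\|w_n\|_\infty^2$. ∎

### A.2 Proof of Proposition 2

Fix a unit vector $f\in L_0^2(\pi)$. Restrict $\mathcal T$ and $\widehat{\mathcal T}$ to the span of $f$, the $g_k$, and the first $r+1$ nonconstant eigenfunctions. Call the restrictions $A$ and $\widehat A$. The singular values $a_k$ of $A$ equal $\lambda_k^{-1/2}$ for $k\le r+1$.

Since $\mathcal J_r(\widehat{\mathcal T})=\|A-\widehat A\|_{\rm HS}^2-\|A\|_{\rm HS}^2$, we have
$$\|A-\widehat A\|_{\rm HS}^2=\mathcal E+\sum_{k>r}a_k^2.$$
By Weyl's inequality, the $k$-th singular value of $A-\widehat A$ is at least $a_{k+r}$. Using this for $k\ge2$ gives $\|A-\widehat A\|_{\rm op}^2\le\mathcal E+a_{r+1}^2$. This bounds $\|(\mathcal T-\widehat{\mathcal T})f\|^2$, and $f$ was arbitrary. ∎

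### A.3 Proof of Proposition 3

Let $\rho_0=1+a\cos(\xi\cdot x)$, where $\xi$ is the lowest nonzero frequency along the first axis and $a>0$ is small enough for (P). Start from the exact truncation $b_k=\lambda_k^{-1}\nabla\phi_k$, $g_k=\phi_k$, built from orthonormal eigenfunctions. Its excess loss is zero, and the loss is continuous in $b_k\in L^2$.

For the first claim, multiply every $b_k$ by a smooth function with values in $[0,1]$ that vanishes on $\{x_1=\pm1/4\}$ and equals $1$ outside a thin neighborhood of this set. The change is arbitrarily small in $L^2$. The resulting Lipschitz flow preserves the slab $\{|x_1|<1/4\}$, whose mass exceeds its target mass by a fixed amount. Pinsker's inequality gives the claim.

For the second claim, $r\ge2d$ ensures that some $m_k=\mathbb E_{\rho_0}g_k$ is nonzero. Let $\overline\Phi_0$ be the first Euler map rounded to a fine periodic grid. Add $(\Phi_0-\overline\Phi_0)/(\eta_0m_k)$ to $b_k$. This change is uniformly small and turns the first map into $\overline\Phi_0$. Thus $\rho_1$ and all later iterates are atomic. ∎

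### A.4 Proof of Theorem 4

**Step 1: the tails have little influence.** Let $g$ be bounded and continuous, with $\mathbb E_\pi g=0$ and $g=0$ on $\mathbb B(\varrho)$. We claim that, for a constant $a>0$,
$$|\mathcal L^{-1}g(x)|\le C(1+|x|)\,e^{a(|x|^2-\varrho^2)}\|g\|_\infty.\tag{8}$$
By (E), $x\cdot\nabla V\ge c|x|^2-C$. For small $a$, the function $W=e^{2a|x|^2}$ therefore satisfies $-\mathcal LW\le C-W$, so $S_tW\le CW$. Markov's inequality gives
$$|S_tg(x)|\le Ce^{2a(|x|^2-\varrho^2)}\|g\|_\infty.$$
Also, (4) and $\mathbb E_\pi S_tg=0$ give $|S_tg(x)|\le Ce^{-ct}(1+|x|)\|g\|_\infty$. Integrating the geometric mean of these two bounds over $t$ proves (8).

**Step 2: the schedule.** For a small constant $c_0$ and a large constant $D$, set
$$R=R_0=\sqrt{c_0\log(1/\delta)},\qquad\kappa_n=e^{R+2^n},\qquad R_n^2=R_{n-1}^2-D(nR+2^n).$$
Let $n_*$ be the largest integer with $2^{n_*}\le R^2/(8D)$. We take $\delta$ small, and hence $R$ large, after fixing $c_0$ and $D$. Then $R_n\ge R/\sqrt2$ and $R_{n-1}-R_n\ge D/2\ge3$ for $1\le n\le n_*$. In Step 3, the constants $C$ do not depend on $c_0$ or $D$.

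**Step 3: comparison with an auxiliary iteration.** Let $\tilde\rho_0=\rho_0$, and move $\tilde\rho_n$ with the same step sizes and the velocity
$$\tilde v_n=v_n-(1-\chi_n)\mathcal T\tilde u_n.$$
Writing $Q=Q_{\kappa_n}$, its error $z_n=\tilde v_n+\mathcal T\tilde u_n$ is
$$z_n=\chi_n\big[(I-Q)\mathcal T\tilde u_n+Q(\mathcal T-\widehat{\mathcal T})u_n+Q\mathcal T(\tilde u_n-u_n)\big].\tag{9}$$
We prove the following by induction on $n\le n_*$:

- (a) $\mathcal N(z_i)\le\kappa_i^{-1/4}\le\omega$ for $i<n$;
- (b) $1+\|\tilde w_n\|_{C^{3/4}}\le(CR)^{n+1}$;
- (c) $\|\rho_n/\pi\|_\infty\le e^{C(n+1)R}$;
- (d) $\rho_n=\tilde\rho_n$ on $\mathbb B(R_{n-1}-1)$ if $n\ge1$.

They hold for $n=0$. Assume they hold for some $n<n_*$. By (a), Lemma 10 applies to the auxiliary iteration.

On $\mathbb B(R_n+1)$, the second term in brackets in (9) has $C^2$ norm at most
$$C\kappa_n^{2+d/2}\Big(\min_{\mathbb B(R+2)}\pi\Big)^{-1/2}\delta\,\|u_n\|_\infty\le\kappa_n^{-1}e^{CR^2}\delta.$$
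Here we used (c), $\log\kappa_n\le2R^2$, $n+1\le R$ and $V\le C(1+|x|^2)$. For small $c_0$, the bound is at most $\kappa_n^{-1}$.

The third term vanishes when $n=0$. For $n\ge1$ it equals $\nabla Q\mathcal L^{-1}(\tilde u_n-u_n)$. By (c), (d) and (8), its $C^2$ norm on the same ball is at most
$$C\kappa_n^3R\,e^{C(n+1)R}\exp\big(-a[(R_{n-1}-1)^2-(R_n+2)^2]\big).$$
The quantity in square brackets is at least $D(nR+2^n)-10R$. For large $D$, this term is also at most $\kappa_n^{-1}$.

Since $|\nabla V|\le CR$ on the support of $\chi_n$, we have $\mathcal N_\alpha(\chi_nF)\le CR\|F\|_{C^{1,\alpha}(\mathbb B(R_n+1))}$. The operator $I-Q$ is bounded on $C^{1,3/4}$ and has norm at most $C\kappa_n^{-1/2}$ from $C^{1,3/4}$ to $C^{1,1/4}$. Lemma 8 now gives
$$\mathcal N(z_n)\le CR\kappa_n^{-1/2}\big(1+\|\tilde w_n\|_{C^{3/4}}\big),\qquad\mathcal N_{3/4}(z_n)\le CR\big(1+\|\tilde w_n\|_{C^{3/4}}\big).$$
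Because $(CR)^{n_*+2}=e^{O(\log^2R)}\le e^{R/4}$, the first bound extends (a). The second bound and (5) give $1+\|\tilde w_{n+1}\|_{C^{3/4}}\le CR(1+\|\tilde w_n\|_{C^{3/4}})$, which extends (b).

Next, $v_n=-\chi_n\mathcal T\tilde u_n+z_n$, so $\eta_n\|v_n\|_{C^1}\le3/8+1/8$. Thus $\Phi_n$ is a diffeomorphism that equals the identity outside $\mathbb B(R+1)$, and its weighted Jacobian satisfies $|\log J|\le CR$. This extends (c).

Finally, the actual and auxiliary maps agree on $\mathbb B(R_n)$, and each moves points by at most $1/2$. The two densities agree on that ball, so their images agree on $\mathbb B(R_n-1)$. This extends (d).

**Step 4: conclusion.** For large $R$ we have $C_1^2\kappa_n^{-1/4}\le e^{-2^n/4}\le2^{-2^{n+1-n_0}}$, since $n_0\ge3$. Hence (6) gives $\|\tilde u_n\|_\infty\le Ce^{-c2^n}$. By (c), (d) and the Gaussian tail bound for $\pi$,
$$\chi^2(\rho_n\|\pi)\le Ce^{-c2^n}+e^{C(n+1)R}\,\pi(|x|\ge R/2)\le Ce^{-c2^n}+Ce^{-cR^2}.$$
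The first claim follows from $2^n\le R^2$. The second follows from $2^{n_*}\ge R^2/(16D)$. ∎

### A.5 Proof of Theorem 5

Norms are now taken with respect to Lebesgue measure, with $\|f\|_{H^i}^2=\sum_{k\le i}\|\nabla^kf\|_2^2$. Put $j=\lfloor d/2\rfloor+1$ and $m=2s+3$. Then
$$j\le s-2,\qquad s-d/2\ge5/2,\qquad\mathcal N(v)\le C\|v\|_{H^{j+1}}.$$
For mean-zero $f$, write $\mathsf Tf=\mathcal T(f/\pi)$ and $\widehat{\mathsf T}f=\widehat{\mathcal T}(f/\pi)$. Thus $\|(\widehat{\mathsf T}-\mathsf T)f\|_2\le C\delta\|f\|_2$.

We use Bernstein's inequalities for $v=P_\kappa v$ and $\kappa\ge1$:
$$\|v\|_{H^{i+k}}\le C\kappa^k\|v\|_{H^i},\qquad\|v\|_{C^1}\le C\kappa^{d/2}\|v\|_{H^1}.$$

**Lemma 11 (Truncation).** *Let $P=P_\kappa$ with $\kappa\ge2$, let $f$ have mean zero, and let $0\le i\le s-1$. Then $\|\mathsf Tf\|_{H^{i+1}}\le C\|f\|_{H^i}$, and*
$$\|(\mathsf T-P\mathsf TP)f\|_{H^{i+1}}\le C\kappa^{i+1-s}\|f\|_{H^{s-1}},\tag{10}$$
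$$\|(\mathsf T-P\mathsf TP)f\|_{H^1}\le C\big(\kappa^{-1}\|f\|_2+\|(I-P_{\kappa/2})f\|_2\big).\tag{11}$$

*Proof.* We have $\mathsf Tf=\nabla\psi$, where $-\nabla\cdot\nabla\psi=f/\pi-\nabla V\cdot\nabla\psi$. Multiplication by $1/\pi$ or $\nabla V$ is bounded on $H^i$ for $i\le s-1$. The energy estimate and induction on $i$ give the first claim. Then (10) follows from
$$\mathsf T-P\mathsf TP=(I-P)\mathsf T+P\mathsf T(I-P).$$

For (11), the second summand is bounded by $C\|(I-P)f\|_2$. For the first summand, apply $I-P$ to the equation for $\psi$. The term $\nabla V\cdot\nabla\psi$ contributes at most $C\kappa^{-1}\|f\|_2$, by its $H^1$ bound. The product $P_{\kappa/2}(1/\pi)\,P_{\kappa/2}f$ is annihilated by $I-P$, so
$$\|(I-P)(f/\pi)\|_2\le\|(I-P_{\kappa/2})(1/\pi)\|_\infty\|f\|_2+B\|(I-P_{\kappa/2})f\|_2.$$
The supremum norm here is at most $C\kappa^{d/2-s}\le C\kappa^{-1}$. ∎

**Lemma 12 (Composition).** *Let $\Phi=\mathrm{id}+v$, with $v$ smooth and $\|\nabla v\|_\infty\le1/2$. Then*
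$$\|\Phi_\#\rho\|_{H^i}\le C\big(\|\rho\|_{H^i}+\|\rho\|_\infty\|v\|_{H^{i+1}}\big)\qquad(0\le i\le m),\tag{12}$$
$$\|f\circ\Phi\|_{H^i}\le\exp(C\|v\|_{H^{j+1}})\,\|f\|_{H^i}\qquad(0\le i\le j).\tag{13}$$

*Proof.* We have $(\Phi_\#\rho)\circ\Phi=\rho/\det\nabla\Phi$ and $(\nabla g)\circ\Phi=(\nabla\Phi)^{-\top}\nabla(g\circ\Phi)$. So each derivative of $\Phi_\#\rho$ of order $k\le i$, composed with $\Phi$, is a sum of terms
$$F(\nabla v)\,\partial^{\beta_0}\rho\prod_{l\ge1}\partial^{\beta_l}\nabla v,\qquad\sum_l|\beta_l|=k,$$
with $F$ bounded. The Gagliardo–Nirenberg–Moser inequality (Taylor, 2011, Chapter 13, §3) states that
$$\Big\|\prod_l\partial^{\beta_l}f_l\Big\|_2\le C\sum_l\|f_l\|_{H^k}\prod_{l'\ne l}\|f_{l'}\|_\infty.$$
Together with a change of variables, it proves (12).

For (13), the case $i=0$ is a change of variables. For the inductive step, use $\nabla(f\circ\Phi)=(I+\nabla v)^\top(\nabla f)\circ\Phi$. Multiplication by $(I+\nabla v)^\top$ has norm at most $1+C\|v\|_{H^{j+1}}$ on $H^i$ for $i\le j$, because $j>d/2$. ∎

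**Step 1: decomposing the velocity.** Let $\kappa_0$ be a large constant and $K\ge\kappa_0^{s+2}$. All cutoffs will lie in $[\kappa_0,K]$. Until the end of Step 3, the constants $C$ are independent of $\kappa_0$ and $K$. With $P=P_{\kappa_n}$, put
$$f_n=\rho_n-\pi,\qquad e_n=\|f_n\|_2,\qquad\zeta_n=P(\mu_n-\rho_n)-P(\pi_N-\pi).$$
In Steps 1–4 we assume that, at each step executed,
$$\delta\le1/K,\qquad\|\zeta_n\|_2\le K^{-s}.\tag{14}$$
Step 5 verifies this assumption.

Equation (3) reads $v_n=-P\widehat{\mathsf T}(Pf_n+\zeta_n)$. Hence
$$v_n=-P\mathsf TPf_n+z_n',\qquad z_n'=P(\mathsf T-\widehat{\mathsf T})(Pf_n+\zeta_n)-P\mathsf T\zeta_n.$$
The error $z_n=v_n+\mathcal Tu_n$ is therefore
$$z_n=(\mathsf T-P\mathsf TP)f_n+z_n',\qquad\|z_n'\|_{H^1}\le C(\kappa_n\delta e_n+K^{-s}).\tag{15}$$

Consider a unit step with $\mathcal N(v_n)\le1/2$ and $\|\log(\rho_n/\pi)\|_\infty\le C$. Take $L^2$ norms in (5), and use $\|v_n\|_{H^1}\le Ce_n+\|z_n\|_{H^1}$ and $f_{n+1}=-\rho_{n+1}w_{n+1}$. This gives
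$$e_{n+1}\le C\big(\|v_n\|_{C^1}e_n+\|z_n\|_{H^1}\big).\tag{16}$$

**Step 2: steps at a fixed cutoff.** Let $k=\lceil\log_2\log_2\kappa_0\rceil$ and $n_1=n_0+k+2s$. Use the cutoff $\kappa_0$ for the first $n_1$ steps. We claim that there is $C_3$, independent of $\kappa_0$, such that for $n\le n_1$,
$$\|\rho_n\|_{H^{s-1}}\le C_3^{n+1},\qquad\|\rho_n\|_{H^m}\le C_3^{n+1}\kappa_0^{m+1-s},\qquad\mathcal N(z_i)\le\kappa_0^{-3/4}\le\omega\quad(i<n).$$
The factor $C_3^{n_1+1}$ is polylogarithmic in $\kappa_0$. We may therefore take $\kappa_0$ so large that each multiple $CC_3^{n_1+1}$ arising below is at most $\kappa_0^{1/4}$.

Suppose the claim holds at $n<n_1$. Lemma 10 bounds $\log(\rho_n/\pi)$, so (15) gives $\|z_n'\|_{H^1}\le C\kappa_0^{-s-1}$. Lemma 11 and Bernstein's inequality yield
$$\|v_n\|_{H^s}\le CC_3^{n+1},\qquad\|v_n\|_{H^{m+1}}\le CC_3^{n+1}\kappa_0^{m+1-s}.$$
Using (10) with $i=j$ and with $i=0$, we also get
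$$\mathcal N(z_n)\le CC_3^{n+1}\kappa_0^{-1}\le\kappa_0^{-3/4},\qquad\|z_n\|_{H^1}\le\kappa_0^{5/4-s}.$$
Lemma 10 now gives $\eta_n\mathcal N(v_n)\le1/4$. So (12) applies and closes the induction when $C_3$ is large.

For $n_0+k\le n<n_1$, recursion (6) gives $y_n\le C\kappa_0^{-3/4}$, and hence $\|v_n\|_{C^1}\le C\kappa_0^{-3/4}$. By (16),
$$e_{n+1}\le\kappa_0^{-1/2}e_n+C\kappa_0^{5/4-s}.$$
After these $2s$ steps, with $A=\kappa_0^{3/2}$ and $\kappa_0$ large,
$$e_{n_1}\le A\kappa_0^{-s},\qquad\|\rho_{n_1}\|_{H^m}\le A\kappa_0^{m-s}.\tag{17}$$

**Step 3: growing cutoffs.** Put $\sigma=1/(2s+1)$ and
$$\tau_0=\kappa_0,\qquad\Gamma_i=\min(\tau_i,K/\tau_i)^\sigma,\qquad\tau_{i+1}=\Gamma_i\tau_i.$$
Let $i_*$ be the first index with $\tau_{i_*}>K/\kappa_0$, and set $n_*=n_1+i_*$. For $i<i_*$, step $n_1+i$ uses the cutoff $\tau_{i+1}\le K$. For these $i$,
$$\Gamma_i\ge\kappa_0^\sigma,\qquad\max(\tau_i^{-1},\tau_i\delta)\le\Gamma_i^{-(2s+1)},\qquad\Gamma_{i+1}\ge\Gamma_i^{1-\sigma}.\tag{18}$$
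The last inequality holds because $x\mapsto\min(x,\log K-x)$ is $1$-Lipschitz.

We prove by induction on $i\le i_*$ that
$$e_{n_1+i}\le A\tau_i^{-s},\qquad\|\rho_{n_1+i}\|_{H^m}\le A\tau_{i+1}^{m-s}/\Gamma_i,\tag{19}$$
and that $\|\log(\rho_{n_1+i}/\pi)\|_\infty$ exceeds the bound of Lemma 10 by at most $1$. The case $i=0$ follows from (17). For the inductive step, write $n=n_1+i$, $\tau=\tau_i$, $\Gamma=\Gamma_i$ and $\kappa=\Gamma\tau$.

*Size of the step.* Step 1 gives $\|v_n\|_{H^1}\le CA\tau^{-s}$. Since $A\le\tau^{3/2}$ and $\Gamma\le\tau^\sigma$, Bernstein's inequalities give
$$\|v_n\|_{C^1}\le C\Gamma^s\tau^{-1},\qquad\|v_n\|_{H^{j+1}}\le C\Gamma^{s-2}\tau^{-1/2}\le C\tau^{-\sigma}.\tag{20}$$
For large $\kappa_0$, (18) implies that $\sum_{i<i_*}\tau_i^{-\sigma}\le2\kappa_0^{-\sigma}$, which is as small as we wish. Hence $\mathcal N(v_n)\le1/2$. Each step changes $\|\log(\rho/\pi)\|_\infty$ by at most $\|\log J\|_\infty\le C\mathcal N(v_n)$, so the accumulated change is at most $1$.

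*Low norm.* The $H^s$ bound on $\pi$ and (19) give
$$\|(I-P_{\kappa/2})f_n\|_2\le C\kappa^{-s}(1+A/\Gamma).$$
Insert this into (11), (15) and (16), and then use (18) and (20). For large $\kappa_0$,
$$\frac{e_{n+1}}{A\kappa^{-s}}\le C\Big[\Gamma^s\big(\Gamma^s\tau^{-1}+\tau^{-1}+\Gamma\tau\delta\big)+\frac1A+\frac1\Gamma\Big]\le C\Big[\frac4\Gamma+\frac1A\Big]\le1.$$

*High norm.* We have $\|v_n\|_{H^{m+1}}\le C\kappa^mA\tau^{-s}$. By (12) and (18), for large $\kappa_0$,
$$\|\rho_{n+1}\|_{H^m}\le CA\kappa^{m-s}\Gamma^s\le A\kappa^{m-s}\Gamma^{s+1}\le A\kappa^{m-s}\Gamma_{i+1}^{s+2}=A\tau_{i+2}^{m-s}/\Gamma_{i+1}.$$
Here we used $(1-\sigma)(s+2)\ge s+1$ and $m-s-1=s+2$. This proves (19).

We now fix $\kappa_0$. Step 2 and (20) also show that
$$\sum_{n<n_*}\|v_n\|_{H^{j+1}}\le C_*:=n_1\kappa_0^{1/4}+1,\tag{21}$$
a bound independent of $K$.

**Step 4: counting steps.** Let $x_i=\log\tau_i$ and $L=\log K$; we may assume $x_0\ge1$ and $L\ge4$. While $x_i\le L/2$, each step multiplies $x_i$ by $1+\sigma$. Afterwards, each step multiplies $L-x_i$ by $1-\sigma$. Therefore
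$$i_*\le C\log L,\qquad x_i\ge\min\{(1+\sigma)^i,L/2\}.$$
Choose $\theta\in(1,1+\sigma]$, independent of $L$, with $\theta^{C\log L}\le\sqrt L\le L/2$. Then $x_i\ge\theta^i$ for all $i\le i_*$.

Since $\chi^2(\rho_n\|\pi)\le Be_n^2$ and $e_n\le C$ for $n\le n_1$, (19) gives
$$\chi^2(\rho_n\|\pi)\le Ce^{-c\theta^n}\quad(n\le n_*),\qquad\chi^2(\rho_{n_*}\|\pi)\le CK^{-2s}.$$

**Step 5: sampling errors.** Consider the Hilbert norm $(\|f\|_2^2+K^{-2j}\|f\|_{H^j}^2)^{1/2}$, and let $|\cdot|_K$ be its dual norm. The squared dual norm of a Dirac mass is at most $C\sum_\xi(1+|\xi|/K)^{-2j}\le CK^d$. The variance identity in Hilbert space and McDiarmid's inequality show that, with probability at least $1-p$,
$$\nu:=|\mu_0-\rho_0|_K+|\pi_N-\pi|_K\le CK^{d/2}\sqrt{\frac{\log(4/p)}{\min(M,N)}}\le CK^{d/2}\Delta^{s+d/2}.$$
This event does not involve $\widehat{\mathcal T}$.

Let $\Psi_n=\Phi_{n-1}\circ\cdots\circ\Phi_0$. For every realization, $\mu_n-\rho_n=(\Psi_n)_\#(\mu_0-\rho_0)$. Suppose (14) holds before step $n$. Steps 1–3 then apply to $v_0,\dots,v_{n-1}$, so their partial sum in (21) is at most $C_*$.

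Test $\zeta_n$ against $f=P_{\kappa_n}f$ with $\|f\|_2=1$. Such an $f$ has Hilbert norm at most $C$, because $\kappa_n\le K$. By (13) with $i=0$ and $i=j$, the function $f\circ\Psi_n$ has Hilbert norm at most $Ce^{CC_*}$. Thus
$$\|\zeta_n\|_2\le Ce^{CC_*}\nu\le Ce^{CC_*}(K\Delta)^{s+d/2}K^{-s}.$$
Choose $K=c_1/\Delta$ with a sufficiently small constant $c_1\le1$. Then (14) holds at step $n$, and by induction at every step. The condition $\Delta\le c$ ensures $K\ge\kappa_0^{s+2}$. Step 4 now gives the KL bounds and the step count.

Finally, (21) gives $\mathrm{Lip}(\Psi_{n_*})\le C$. Hence $W_1(\mu_{n_*},\rho_{n_*})\le CW_1(\mu_0,\rho_0)$, while $W_1(\rho_{n_*},\pi)\le Ce_{n_*}\le C\Delta^s$. ∎

### A.6 Proof of Proposition 6

Take a frequency $\xi_0$ along the first axis with $|\xi_0|\in[C'/\delta,2C'/\delta]$, where $C'$ is a large constant. Let $\pi_\pm=1\pm a\cos(\xi_0\cdot x)$ with $a=c|\xi_0|^{-s}$. Both targets satisfy (P) for small $c$.

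Let the $g_k$ be the normalized sines and cosines with frequencies $0<|\xi_k|<|\xi_0|$, and let $b_k=|\xi_k|^{-2}\nabla g_k$. The second claim follows from orthogonality.

Write $\mathsf T_0$ and $\mathsf T_\pm$ for the operator $\mathsf T$ of the uniform target and of $\pi_\pm$. As operators on mean-zero $L^2$ functions, $\|\widehat{\mathsf T}-\mathsf T_0\|\le1/|\xi_0|$. The gradient field $(\mathsf T_\pm-\mathsf T_0)f$ has the same divergence as $-(\pi_\pm-1)\mathsf T_\pm f$, so its $L^2$ norm is at most $Ca\|f\|_2$. The weighted and unweighted norms are uniformly equivalent, which gives the first claim for large $C'$.

Finally, $\|\pi_+-\pi_-\|_1\ge ca$. The triangle inequality and Pinsker's inequality give the third claim. ∎

### A.7 Proof of Corollary 7

Let $\kappa=N^{1/(2s+d)}$, and let $\mathcal V$ be the span of the features. At full rank, the algorithm returns $\widehat{\mathsf T}f=\nabla\widehat\psi$, where $\widehat\psi\in\mathcal V$ solves
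$$\int\nabla\widehat\psi\cdot\nabla\phi\,d\pi_N=\int f\phi\,dx\qquad\text{for all }\phi\in\mathcal V.$$
Centering the features has no effect, because $f$ has mean zero. Let $\psi_{\mathcal V}$ solve the same problem with $\pi$ in place of $\pi_N$. Galerkin orthogonality and Lemma 11 give
$$\|\nabla\psi_{\mathcal V}-\mathsf Tf\|_2\le C\|(I-P_\kappa)\mathsf Tf\|_2\le C\kappa^{-1}\|f\|_2.$$

Scale the features so that their gradients are orthonormal in $L^2(dx)$. These gradients are uniformly bounded, and $\dim\mathcal V\le C\kappa^d$. The population and empirical Dirichlet matrices then satisfy $S\succeq I/B$ and $\mathbb E\|\widehat S-S\|_F^2\le C\kappa^{2d}/N$. With probability at least $1-p$, for large $N$,
$$\|\widehat S-S\|_{\rm op}\le Cp^{-1/2}\kappa^{d/2-s}\le\kappa^{-1}\le1/(2B).$$
On this event $\|\widehat S^{-1}-S^{-1}\|_{\rm op}\le C/\kappa$. The right-hand side of the linear system has Euclidean norm at most $C\|f\|_2$, so $\|\nabla(\widehat\psi-\psi_{\mathcal V})\|_2\le C\kappa^{-1}\|f\|_2$.

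Hence $\|\widehat{\mathcal T}-\mathcal T\|_{\rm op}\le C/\kappa$. Apply Theorem 5 with $\delta=C/\kappa$ and take a union bound. ∎
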